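\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\WG}{W_{\mathsf G}}
\newcommand{\Winit}{W_{\mathrm{init}}}

\title{Global Optimality in Bivariate DAG Learning via an Invariant Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deng, Bello, Aragam and Ravikumar proved that a homotopy method based on gradient flow recovers a two-node linear model from any initialization, although the penalized objectives can have spurious local minima. Their proof follows three branches of stationary points as the penalty parameter varies. We give a short elementary proof based on one observation: if the true edge outweighs the reversed edge at the end of one stage, it does so at all later times. The argument covers the full range of parameters in their theorem. It also gives an explicit error bound, and shows that after the first stage the parameter may be sent to zero along any schedule.
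\end{abstract}

\section{Introduction}

Since the work of \citet{zheng2018}, the search for a directed acyclic graph (DAG) that fits a distribution has often been posed as a smooth non-convex program,
\begin{equation}\label{eq:con}
\min_W f(W)\quad\text{subject to}\quad h(W)=0.
\end{equation}
Here $W$ is a weighted adjacency matrix, $f$ is a score, and $h\ge0$ vanishes exactly on DAGs. A common solver minimizes
\begin{equation}\label{eq:pen}
g_\mu(W):=\mu f(W)+h(W)
\end{equation}
by a local method for a sequence of parameters $\mu_k\to0$, starting each stage at the output of the previous one.

\citet{deng2023} proved that, for two nodes and the population least squares score, this scheme reaches the global minimum of \eqref{eq:con} from every initialization, under a particular schedule for $\mu_k$. The obstacle is that $g_\mu$ has a spurious local minimum when $\mu$ is small. They overcome it through a detailed description of the landscape, which suggests two questions:
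\begin{itemize}
\item[(i)] \emph{Can convergence be proved without tracking the stationary points of $g_\mu$?}
\item[(ii)] \emph{Does convergence depend on the rate at which $\mu_k$ decreases?}
\end{itemize}
The answers are yes and no, respectively. Both follow from subtracting the two equations of the gradient flow.

\subsection{Our Contributions}
\begin{enumerate}
\item We give a self-contained proof of the main theorem of \citet[Theorem~1]{deng2023}. Apart from the routine fact that each flow converges, it uses one algebraic identity and the AM--GM inequality.
\item The same proof applies to every positive schedule with an admissible first value, and bounds the error at stage $k$ by a constant times $\mu_k$ (Theorem~\ref{thm:main}).
\item As a consequence, the model-independent version of the method needs no lower bound on the size of the edge weight (Corollary~\ref{cor:practical}).
\end{enumerate}
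Let $x$ and $y$ be the fitted weights of the true and the reversed edge, and suppose that the true weight is positive. The proof has three steps. The first stage ends with $x>y$, because its objective has no stationary point with $x\le y$. Every later flow preserves this inequality. Finally, every stationary point with $x>y$ is within $O(\mu)$ of the global optimum.

\subsection{Related Work}

\paragraph{The original proof.}
The setting, the algorithm, the threshold for $\mu_0$ and the convergence theorem are due to \citet{deng2023}, whose arXiv numbering we use. Theirs is the only earlier proof we know. They eliminate each variable in turn, locate the value of $\mu$ at which two new stationary points appear, and follow the three branches with the implicit function theorem (their Theorems~5 and~6). They classify the branches by the Hessian and show that a rectangle with a corner at the saddle lies in the correct basin (their Lemmas~1, 2, 7 and~8). The rectangle moves with $\mu$, so the schedule must place each output in the next rectangle (their Lemma~3). We keep their strategy of trapping the warm starts in an invariant region. Our region does not depend on $\mu$, which makes all of these steps unnecessary.

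\paragraph{Guarantees for continuous DAG learning.}
For general graphs, \citet{wei2020} study local optimality and \citet{ng2022} study convergence to feasible points. \citet{rey2026} obtain landscape results and local convergence for non-negative weights, with a different acyclicity function. These results do not give global convergence of the scheme considered here.

\paragraph{Comparing weights along a gradient flow.}
Following the imbalance between two weights is a familiar device in the study of homogeneous models \citep{du2018}. In DAG learning, \citet[Proposition~6.2]{wu2026} use the conservation of differences of squared weights on an isolated cycle under the flow of the acyclicity penalty alone. \citet{reisach2021} argue that least squares gradients favor edges that point toward variables of larger variance. Our identity \eqref{eq:key} can be read as an exact bivariate instance of this effect, since the factor $a^2$ in it is $\operatorname{Var}X_2-\operatorname{Var}X_1$.

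\section{Preliminaries}

\paragraph{The model and the score.}
Let $X_1=N_1$ and $X_2=aX_1+N_2$, where $a\ne0$ and the noises are independent with mean zero and variance one. Throughout, we write
\[
b:=a^2+1,\qquad W(x,y):=\begin{pmatrix}0&x\\y&0\end{pmatrix},
\]
and identify $W(x,y)$ with the point $(x,y)$. The population least squares score and the acyclicity function of \citet{yu2019} are
\[
f(x,y)=\tfrac12\big((1-ay)^2+y^2+(a-x)^2+1\big),\qquad h(x,y)=\tfrac12x^2y^2.
\]

\paragraph{The global optimum.}
The feasible set of \eqref{eq:con} is the union of the two axes. On $y=0$ we have $2f=2+(a-x)^2$. On $x=0$ we have $2f=b+1/b+b(y-a/b)^2>2$. Hence the unique global minimizer is $\WG:=W(a,0)$.

\paragraph{The gradient flow.}
For $\mu>0$, the flow $\dot z=-\nabla g_\mu(z)$ with $z=(x,y)$ reads
\begin{equation}\label{eq:flow}
\dot x=\mu a-(\mu+y^2)\,x,\qquad \dot y=\mu a-(\mu b+x^2)\,y.
\end{equation}
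The following routine fact makes the algorithm well defined. Its proof is in Appendix~\ref{app:limit}.

\begin{lemma}\label{lem:limit}
Every solution of \eqref{eq:flow} exists for all $t\ge0$ and converges to a stationary point of $g_\mu$.
\end{lemma}

We write $\texttt{GradientFlow}(g_\mu,W)$ for the limit of the solution that starts at $W$.

\section{The Homotopy Method and Its Global Convergence}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{The homotopy method of \citet{deng2023}, with a general schedule.}
\label{alg:main}
\KwIn{any $\Winit=W(x,y)$ and positive numbers $\mu_0,\mu_1,\dots$}
\KwOut{$W_0,W_1,\dots$}
$W_0\gets\texttt{GradientFlow}(g_{\mu_0},\Winit)$\;
\For{$k=1,2,\dots$}{
$W_k\gets\texttt{GradientFlow}(g_{\mu_k},W_{k-1})$\;
}
\end{algorithm}

The main theorem of \citet{deng2023} states that the outputs of Algorithm~\ref{alg:main} converge to $\WG$, from every initialization, under the schedule\footnote{For $a<0$, the factor $(2/a)^{2/3}$ means $(4/a^2)^{1/3}$. For $a=0$ no $\mu_0$ satisfies \eqref{eq:schedule}, so assuming $a\neq0$ loses nothing.}
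\begin{equation}\label{eq:schedule}
\frac{a^2}{4(a^2+1)^3}\le\mu_0<\frac{a^2}{4},\qquad \mu_k=(2/a)^{2/3}\mu_{k-1}^{4/3}.
\end{equation}
In Section~\ref{sec:conv} we prove it in the following stronger form.

\begin{theorem}\label{thm:main}
Let $a\ne0$ and $\mu_0\ge\frac{a^2}{4(a^2+1)^3}$. For every $\Winit$ and all positive $\mu_1,\mu_2,\dots$, the outputs of Algorithm~\ref{alg:main} satisfy
\[
\|W_k-\WG\|_F\le\frac{2\sqrt2\,\mu_k}{|a|}\qquad\text{for all }k\ge0.
\]
In particular, $W_k\to\WG$ whenever $\mu_k\to0$, as is the case under \eqref{eq:schedule}.
\end{theorem}

The threshold for $\mu_0$ never exceeds $1/27$, so the method can be run with no knowledge of $a$.

\begin{corollary}\label{cor:practical}
If $\mu_0=1/27$ and $\mu_k\to0$, then $W_k\to\WG$ for every $a\ne0$ and every $\Winit$. In particular, the hypothesis $a>\sqrt{5/27}$ in Corollary~1 of \citet{deng2023} can be replaced by $a\neq0$.
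\end{corollary}

The proof is in Appendix~\ref{app:cor}.

\begin{remark}
\citet[Figure~4]{deng2023} report an experiment in which a faster schedule ends at the spurious minimum. By Theorem~\ref{thm:main}, this cannot happen if $\mu_0$ meets the threshold and each flow is followed exactly to its limit. Our theorem makes no claim about smaller $\mu_0$ or about inexact inner solves, for which they give a separate analysis of gradient descent.
\end{remark}

\section{Analysis of the Stationary Points}

The system \eqref{eq:flow} and the statement of Theorem~\ref{thm:main} are unchanged under $(a,x,y)\mapsto(-a,-x,-y)$. We therefore assume $a>0$ in this section and the next.

Subtracting the equations in \eqref{eq:flow} gives $\dot x-\dot y=xy(x-y)-\mu x+\mu by$. Since $b-1=a^2$, this can be grouped in two ways:
\begin{equation}\label{eq:key}
\dot x-\dot y\;=\;(x-y)(xy-\mu b)+\mu a^2x\;=\;(x-y)(xy-\mu)+\mu a^2y.
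\end{equation}
Each grouping controls the stationary points on one side of the diagonal.

\begin{lemma}\label{lem:stat}
Let $\mu>0$ and let $(x,y)$ be a stationary point of $g_\mu$. Then $x,y>0$ and $x\ne y$. Moreover:
\begin{itemize}
\item[\upshape(i)] if $x<y$, then $\mu<a^2/(4b^3)$;
\item[\upshape(ii)] if $x>y$, then $0<a-x<y<2\mu/a$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:flow}, stationarity means
\begin{equation}\label{eq:stat}
(\mu+y^2)\,x=\mu a=(\mu b+x^2)\,y,
\end{equation}
so $x,y>0$. The left side of \eqref{eq:key} vanishes, and therefore
\[
(x-y)(xy-\mu b)<0\qquad\text{and}\qquad(x-y)(xy-\mu)<0.
\]
In particular, $x\ne y$.

(i) If $x<y$, then $xy>\mu b$. By \eqref{eq:stat} and the AM--GM inequality,
\[
\mu a=(\mu b+x^2)\,y\ge2\sqrt{\mu b}\;xy>2(\mu b)^{3/2}.
\]
Squaring gives $\mu<a^2/(4b^3)$.

(ii) If $x>y$, then $xy<\mu$. By \eqref{eq:stat}, $a-x=xy^2/\mu$, so $0<a-x<y$. Hence $a<x+y<2x$, and $y<\mu/x<2\mu/a$.
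\end{proof}

\section{Convergence Analysis}\label{sec:conv}

It remains to check that no flow leaves the cone $\{x>0,\ x>y\}$.

\begin{lemma}\label{lem:cone}
Let $\mu>0$. If a solution of \eqref{eq:flow} satisfies $x>0$ and $x>y$ at time $0$, then it does so at every time $t\ge0$.
\end{lemma}

\begin{proof}
A differentiable function that starts positive has a non-positive derivative at its first zero, if it has one. By \eqref{eq:flow}, $\dot x=\mu a>0$ whenever $x=0$, so $x$ stays positive. By \eqref{eq:key}, $\dot x-\dot y=\mu a^2x>0$ whenever $x=y$, so $x-y$ stays positive too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:limit}, each $W_k=W(x_k,y_k)$ exists and is a stationary point of $g_{\mu_k}$. By Lemma~\ref{lem:stat}, $x_k>0$ and $x_k\ne y_k$.

We claim that $x_k>y_k$ for all $k$. For $k=0$ this follows from Lemma~\ref{lem:stat}(i), since $\mu_0\ge a^2/(4b^3)$. If it holds for $k-1$, then Lemma~\ref{lem:cone} applies to the flow of stage $k$. Its limit therefore satisfies $x_k\ge y_k$, and equality has been excluded. This proves the claim.

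Lemma~\ref{lem:stat}(ii) now gives
\[
\|W_k-\WG\|_F^2=(a-x_k)^2+y_k^2<\frac{8\mu_k^2}{a^2}.
\]
Finally, under \eqref{eq:schedule} the numbers $q_k:=4\mu_k/a^2$ satisfy $0<q_0<1$ and $q_k=q_{k-1}^{4/3}$, so $\mu_k\to0$.
\end{proof}

\appendix
\section{Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

\begin{proof}
This is the standard LaSalle argument \citep[see][Chapter~4]{khalil2002}, which we include for completeness. Along a solution $z(t)$ we have $\frac{d}{dt}g_\mu(z)=-\|\nabla g_\mu(z)\|^2\le0$. Since $g_\mu\ge\frac\mu2\big((a-x)^2+y^2\big)$, the solution is bounded and so exists for all $t\ge0$. Its limit set $\Omega=\bigcap_{T\ge0}\overline{z([T,\infty))}$ is a nested intersection of nonempty compact connected sets, and hence is nonempty and connected.

On $\Omega$, the function $g_\mu$ equals the constant $\lim_{t\to\infty}g_\mu(z(t))$. By continuous dependence on initial conditions, a solution that starts in $\Omega$ stays in $\Omega$. Thus $g_\mu$ is constant along it, which forces $\nabla g_\mu=0$ on $\Omega$.

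There are finitely many stationary points. Indeed, \eqref{eq:stat} gives $x=\mu a/(\mu+y^2)$, and then the quintic equation $(a-by)(\mu+y^2)^2=\mu a^2y$. So the connected set $\Omega$ is a single stationary point, and the bounded solution $z(t)$ converges to it.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:practical}}\label{app:cor}

\begin{proof}
By the AM--GM inequality, $b=a^2+\frac12+\frac12\ge3(a^2/4)^{1/3}$. Hence $a^2/(4b^3)\le1/27$, and Theorem~\ref{thm:main} applies. Corollary~1 of \citet{deng2023} concerns the schedule $\mu_0=1/27$, $\mu_k=(2/\sqrt{5\mu_0})^{2/3}\mu_{k-1}^{4/3}$. For this schedule, $q_k:=4\mu_k/(5\mu_0)$ satisfies $q_0=4/5$ and $q_k=q_{k-1}^{4/3}$, so $\mu_k\to0$.
\end{proof}

\end{document}
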